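\documentclass[10pt,a4paper]{amsart}
\usepackage{amssymb,amsthm,mathtools}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newtheorem{prob}{Problem}
\newtheorem{rem}{Remark}
\newtheorem{example}{Example}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\EE}{\mathbb{E}}
\renewcommand{\P}{\mathcal{P}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\Sd}{\mathcal{S}_{\delta}}

\title[Commutator conditions independent of the number of subsystems]{Commutator conditions for stability of switched linear systems that do not depend on the number of subsystems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Consider a discrete-time switched linear system on \(\R^d\) whose matrices satisfy \(\norm{A_i}\le M\) and \(\norm{A_i^m}\le\rho<1\), where \(M\ge1\) and \(d,m\ge2\). The stability condition of Agrachev, Baryshnikov and Liberzon tolerates commutators of order \(M^{-(m-1)N}/N\), where \(N\) is the number of subsystems. We show that commutators of norm at most \(M^{-(m-1)\log_m d}(dM)^{-C}\), with \(C\) depending only on \(m\) and \(\rho\), guarantee stability under arbitrary switching for any number of subsystems, finite or infinite. The overshoot is then polynomial in \(d\). For \(M>1\) and every minimum dwell time below \(m\), the exponent of \(d\) is optimal up to the additive constant \(C\). For \(M=1\) and the same dwell times, the best tolerance lies between constant multiples of \((\log d)^{-2}\) and \((\log d)^{-1}\) for large \(d\). We also give a condition for a prescribed minimum dwell time \(\delta\) that involves only the commutators of the powers of order at least \(\delta\).
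\end{abstract}
\maketitle

\section{Introduction}\label{s:intro}

In a \emph{switched system} the law of motion is drawn at each instant from a fixed collection of \emph{subsystems}, and a \emph{switching signal} records the successive choices \cite{Liberzon}. We study the discrete-time linear case
\begin{equation}\label{e:swsys}
x(t+1)=A_{\sigma(t)}x(t),\qquad x(0)=x_0,\qquad t\in\N_0,
\end{equation}
where \(A_i\in\R^{d\times d}\) for \(i\in\P\), \(d\ge2\), and \(\sigma:\N_0\to\P\). The number \(N\) of elements of the index set \(\P\) may be infinite.

Write \(0=\tau_0<\tau_1<\cdots\) for the initial time and the times at which \(\sigma\) changes its value. For \(\delta\in\N\), the set \(\Sd\) consists of the signals with minimum dwell time \(\delta\), that is, with \(\tau_{k+1}-\tau_k\ge\delta\) for all \(k\). Thus \(\mathcal S_1\) contains all signals. Throughout, \(\norm{\cdot}\) is the Euclidean norm or the matrix norm it induces.

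\begin{defn}[\cite{ABL,Kundu}]
System \eqref{e:swsys} is \emph{globally uniformly exponentially stable (GUES) over \(\Sd\)}, with \emph{overshoot} \(c>0\) and \emph{rate} \(\lambda>0\), if
\[
\norm{x(t)}\le ce^{-\lambda t}\norm{x_0}\qquad\text{for all }x_0\in\R^d,\ \sigma\in\Sd,\ t\in\N.
\]
\end{defn}

Following Agrachev, Baryshnikov and Liberzon \cite{ABL} and Kundu \cite{Kundu}, we describe the subsystems by an integer \(m\ge2\) and numbers \(M\ge1\), \(0<\rho<1\) such that
\begin{equation}\label{e:data}
\norm{A_i}\le M\quad\text{and}\quad\norm{A_i^m}\le\rho\qquad\text{for all }i\in\P,
\end{equation}
and we measure their interaction by the commutators
\[
E_{ij}^{p,q}=A_i^pA_j^q-A_j^qA_i^p .
\]

Finitely many stable subsystems that commute give a GUES system \cite{NB}. By \cite[Proposition 1]{ABL}, this persists when the \(\norm{E_{ij}^{1,1}}\) are below an explicit bound of order \(M^{-(m-1)N}/N\). The commutators of powers were brought in to treat dwell time restrictions in \cite{Kundu,KC}. The paper \cite{BL} uses the {\L}ojasiewicz inequality to treat small commutators, \cite{MC} deals with periodic switching, and \cite{History} surveys the subject.

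One motivation given in \cite{Kundu} for such robust conditions is that the parameters of the subsystems may drift in time. However, every value taken by a drifting matrix is a new subsystem. So \(N\) is then infinite, and the tolerance above vanishes. This suggests the following question.

\begin{prob}\label{prob:main}
Let \(\varepsilon_\delta(d)\) be the supremum of the numbers \(\varepsilon\) such that every family of \(d\times d\) matrices, of any cardinality, that satisfies \eqref{e:data} and \(\norm{E_{ij}^{1,1}}\le\varepsilon\) for all \(i,j\) is GUES over \(\Sd\). How does \(\varepsilon_\delta(d)\) depend on \(d\)?
\end{prob}

The classical way to handle infinitely many commuting subsystems is simultaneous triangularization \cite{LHM}. It pays a constant factor for each coordinate, so its overshoot estimate is exponential in \(d\) even when all commutators vanish. We show that the true dependence is polynomial. For \(M>1\) and \(\delta<m\),
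\[
\varepsilon_\delta(d)=d^{-(m-1)\log_mM+O(1)}\qquad\text{as }d\to\infty,
\]
where the \(O(1)\) term is eventually bounded in terms of \(m\) and \(\rho\) alone. Since \(d^{\log_mM}=M^{\log_md}\), this says that \emph{in dimension \(d\) the effective number of subsystems is \(\log_md\)}. For \(M=1\) and \(\delta<m\), the tolerance decays only polylogarithmically. For subsystems with \(\norm{A_i^n}\le Ke^{-\mu n}\) and a dwell time with \(1\le\mu\delta<\log K\), the analogous exponent for the commutators \(E_{ij}^{p,q}\), \(p,q\ge\delta\), is \(\log_2(Ke^{-\mu\delta})\) up to an absolute additive constant.

The arguments of \cite{ABL,Kundu} begin by finding a subsystem that occurs \(m\) times in a long product. With infinitely many subsystems nothing need repeat, and we use a rank argument instead. If a product of nearly commuting matrices is large, then its partial products span a space of exponentially large dimension.

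Section \ref{s:prelims} develops this argument. Section \ref{s:results} contains the stability conditions and the unstable families that limit them. Section \ref{s:concln} lists what remains open.

\section{Preliminaries}\label{s:prelims}

Logarithms without a base are natural. We write \([X,Y]=XY-YX\) and use the identity
\begin{equation}\label{e:leibniz}
[X^p,Y^q]=\sum_{a=0}^{p-1}\sum_{b=0}^{q-1}X^aY^b[X,Y]Y^{q-1-b}X^{p-1-a}.
\end{equation}
For \(s,\eta>0\), put
\[
\nu(s)=1+\frac{m}{e^{2s/(3m^2)}-1},\qquad
C(m,\eta)=3m^3\Bigl(1+\log\Bigl(1+\frac{3m^2}{2\eta}\Bigr)\Bigr).
\]
The function \(\nu\) decreases to \(1\) as \(s\to\infty\).

Our first tool improves on submultiplicativity for nearly commuting matrices.

\begin{lemma}\label{l:rank}
Let \(\norm{\cdot}_*\) be any norm on \(\R^d\), and let \(s>0\). Suppose that \(B_1,\dots,B_n\in\R^{d\times d}\) satisfy
\[
\norm{B_j^l}_*\le(1+l)^s\quad(0\le l\le2m-2),\qquad \norm{[B_i,B_j]}_*\le\varepsilon
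\]
for all \(i,j\). Let \(k_1,\dots,k_n\in\{1,\dots,m-1\}\), \(w=\prod_j(1+k_j)\) and \(\ell=\sum_jk_j\). Then
\[
\frac{\norm{B_1^{k_1}\cdots B_n^{k_n}}_*}{w^s}\le\sqrt d\,w^{-1/(2\nu(s))}+2\sqrt d\,\varepsilon\ell^2m^{2s}w^s .
\]
\end{lemma}

\begin{proof}
\emph{A. Rescaling.} Put
\[
D_j=e^{-s/(1+k_j)}B_j,\qquad a_j=(1+k_j)^se^{-sk_j/(1+k_j)},\qquad \omega=e^{-s/(3m^2)}.
\]
For \(0\le l\le2m-2\) and \(z=(1+l)/(1+k_j)\), the hypothesis reads \(\norm{D_j^l}_*\le a_j(ze^{1-z})^s\). If \(l\ne k_j\), then \(|z-1|\ge1/m\), and so \(z-1-\log z\ge1/(3m^2)\). Hence
\begin{equation}\label{e:peak}
\norm{D_j^{k_j}}_*\le a_j,\qquad \norm{D_j^l}_*\le\omega a_j\quad(0\le l\le 2m-2,\ l\ne k_j).
\end{equation}
Note that \(1\le a_j\le m^s\), and that \(a:=\prod_ja_j\le w^s\).

\emph{B. Reordering.} Let \(\Lambda=\prod_j\{0,\dots,k_j\}\), a set with \(w\) elements, and write \(D^\alpha=D_1^{\alpha_1}\cdots D_n^{\alpha_n}\). For \(\alpha,\beta\in\Lambda\), we turn \(D^\alpha D^\beta\) into \(D^{\alpha+\beta}\) by moving \(D_i^{\beta_i}\) to the left until it meets \(D_i^{\alpha_i}\), for \(i=1,2,\dots\) in turn. By \eqref{e:leibniz}, this creates \(\sum_{i<j}\beta_i\alpha_j\le\ell^2\) error terms. Each consists of one commutator \([D_j,D_i]\), at most three powers of each of \(D_i\) and \(D_j\), and at most two powers of every other \(D_r\). By \eqref{e:peak}, its norm is at most \(\varepsilon a^2m^{2s}\). Therefore
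\begin{equation}\label{e:reorder}
\norm{D^\alpha D^\beta-D^{\alpha+\beta}}_*\le a\xi,\qquad \xi:=\varepsilon\ell^2m^{2s}w^s .
\end{equation}

\emph{C. Rank.} Let \(k=(k_1,\dots,k_n)\). Choose a vector \(v\) with \(\norm v_*=1\) and a linear functional \(u\) of dual norm \(1\) such that \(u(D^kv)=\norm{D^k}_*\). The \(w\times w\) matrix
\[
H_{\alpha\beta}=u\bigl(D^{k-\alpha}D^\beta v\bigr),\qquad\alpha,\beta\in\Lambda,
\]
factors through \(\R^d\). It has at most \(d\) nonzero singular values, so \(\operatorname{tr}H\le\sqrt d\,\norm H_F\), where \(\norm\cdot_F\) is the Frobenius norm. By \eqref{e:peak} and \eqref{e:reorder},
\[
H_{\alpha\alpha}\ge\norm{D^k}_*-a\xi,\qquad |H_{\alpha\beta}|\le a\,\omega^{\#\{j:\,\alpha_j\ne\beta_j\}}+a\xi .
\]
Consequently,
\[
w\bigl(\norm{D^k}_*-a\xi\bigr)\le a\sqrt d\,\Bigl(\Bigl(w\prod_j(1+k_j\omega^2)\Bigr)^{1/2}+w\xi\Bigr).
\]
Put \(r_j=\log\frac{1+k_j}{1+k_j\omega^2}\). Dividing by \(aw\), we obtain
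\[
\frac{\norm{B_1^{k_1}\cdots B_n^{k_n}}_*}{w^s}=\frac{\norm{D^k}_*}{a}\le\sqrt d\,e^{-\frac12\sum_jr_j}+2\sqrt d\,\xi .
\]
The inequality \(\log y\ge1-1/y\) gives \(r_j\ge k_j(1-\omega^2)/m\). Hence \(\log(1+k_j)\le r_j+k_j\omega^2\le\nu(s)r_j\). Summing over \(j\) gives \(\sum_jr_j\ge(\log w)/\nu(s)\), as required.
\end{proof}

Applying the lemma in a sequence of norms, we can lower the exponent \(s\) in small steps. The result is the main estimate of the paper.

\begin{proposition}\label{p:main}
Let \(\B\subset\R^{d\times d}\) be such that \(B^m\in\B\) whenever \(B\in\B\). Suppose that \(\norm B\le G\) and \(\norm{[B,B']}\le\varepsilon\) for all \(B,B'\in\B\), where \(G\ge1\). Let \(\eta>0\) and \(\kappa=(m-1)\log_mG+C(m,\eta)\). If
\begin{equation}\label{e:small}
\varepsilon\,G^{3(m-1)}(2d)^\kappa\le1,
\end{equation}
then \(\norm{B_1\cdots B_L}\le(2d)^\kappa e^{\eta L}\) for all \(L\) and all \(B_1,\dots,B_L\in\B\).
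\end{proposition}

\begin{proof}
A \emph{monomial} is a formal expression \(X=B_1^{k_1}\cdots B_n^{k_n}\) with \(n\ge0\), \(1\le k_j\le m-1\), and \(B_j\in\B\) not necessarily distinct. Its \emph{weight} \(w(X)=\prod_j(1+k_j)\) is multiplicative under concatenation. Define the nonincreasing function
\[
\Phi(s)=\sup_X\norm X\,w(X)^{-s}\in[1,\infty].
\]
The monomial \(B_1\cdots B_L\) has weight \(2^L\le e^L\), so it is enough to prove \(\Phi(\eta)\le(2d)^\kappa\).

Let \(s_1=(m-1)\log_mG\). By concavity of the logarithm,
\begin{equation}\label{e:concave}
k\le(m-1)\log_m(1+k)\qquad(0\le k\le m-1).
\end{equation}
Thus \(G^k\le(1+k)^{s_1}\) for these \(k\), and \(\Phi(s_1)=1\). We may therefore assume \(\eta<s_1\).

Write \(C=C(m,\eta)\) and \(T=1+3m^2/(2\eta)\). From \(e^y-1\ge y\) we get, for \(s\ge\eta\),
\[
\nu(s)\le1+\frac{3m^3}{2s}\le mT,\qquad
\int_\eta^\infty(\nu-1)=\frac{3m^3}2\log\frac1{1-e^{-2\eta/(3m^2)}}\le\frac{3m^3}2\log T .
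\]
Hence
\begin{equation}\label{e:budget}
s\nu(s)+\int_s^{s_1}\nu\le s_1+\frac C2\qquad(\eta\le s\le s_1).
\end{equation}
Choose \(h>0\) such that \((s_1-\eta)/h\) is an integer and \(\bigl(m(2d)^{\nu(\eta)}\bigr)^h\le10/9\). We prove by induction that
\begin{equation}\label{e:claim}
\Phi(s)\le(2d)^{\int_s^{s_1}\nu}\qquad\text{for }s=s_1,\ s_1-h,\ \dots,\ \eta .
\end{equation}
By \eqref{e:budget}, the case \(s=\eta\) finishes the proof.

\emph{A. Induction basis.} We have seen that \(\Phi(s_1)=1\).

\emph{B. Induction hypothesis.} Assume \eqref{e:claim} for some \(s\ge\eta+h\), and define
\[
\norm v_*=\sup_X\norm{Xv}\,w(X)^{-s}.
\]
This is a norm with \(\norm v\le\norm v_*\le\Phi(s)\norm v\). Every monomial satisfies \(\norm X_*\le w(X)^s\), and \(\norm{[B,B']}_*\le\varepsilon\Phi(s)\) on \(\B\). For \(0\le r\le m-2\), the matrix \(B^{m+r}=(B^m)^1B^r\) is given by a monomial of weight \(2(1+r)\le1+m+r\). So \(\norm{B^l}_*\le(1+l)^s\) for all \(B\in\B\) and \(l\le2m-2\), and Lemma \ref{l:rank} applies.

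\emph{C. Induction step.} Let \(R=(2d)^{\nu(s)}\), and let \(Y\) be a monomial with \(R\le w(Y)\le mR\). The first term in Lemma \ref{l:rank} is then at most \(1/\sqrt2\). By \eqref{e:concave}, the sum of the exponents of \(Y\) satisfies
\[
\ell\le m\bigl(1+\nu(s)\log_2(2d)\bigr)\le2m^2Td .
\]
Using \(m^s\le G^{m-1}\), \eqref{e:claim}, \eqref{e:budget} and \eqref{e:small}, we bound the second term by
\[
8m^4T^2d^{5/2}\,\varepsilon\Phi(s)\,m^{3s}R^s\le8m^4T^2d^{5/2}(2d)^{-C/2}\le\frac16 .
\]
The last inequality holds because \((2d)^{C/2}\ge2^{3m^3/2}d^{12}T^{12}\) and \(2^{3m^3/2}\ge48m^4\). By the choice of \(h\),
\[
\norm Y_*\le\tfrac9{10}\,w(Y)^s\le w(Y)^{s-h}.
\]

Now read an arbitrary monomial \(X\) from the left, one factor \(B_j^{k_j}\) at a time, and cut it whenever the weight of the current piece reaches \(R\). This gives pieces \(Y\) as above and a remainder \(Y_0\) of weight less than \(R\), for which \(\norm{Y_0}_*\le w(Y_0)^s\le R^hw(Y_0)^{s-h}\). Therefore
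\[
\norm X\le\Phi(s)\norm X_*\le\Phi(s)R^hw(X)^{s-h}.
\]
Since \(h\nu(s)\le\int_{s-h}^s\nu\), this proves \eqref{e:claim} at \(s-h\).
\end{proof}

Finally, we quote a bound for matrix Rademacher series \cite[Theorem 4.6.1]{Tropp}. If \(Z_1,\dots,Z_L\) are symmetric \(n\times n\) matrices and \(\epsilon_1,\dots,\epsilon_L\) are independent uniform signs, then
\begin{equation}\label{e:tropp}
\EE\,\lambda_{\max}\Bigl(\sum_j\epsilon_jZ_j\Bigr)\le\Bigl(2\,\Bigl\lVert\sum_jZ_j^2\Bigr\rVert\log n\Bigr)^{1/2}.
\end{equation}

\section{Results}\label{s:results}

We begin with arbitrary switching.

\begin{theorem}\label{t:arb}
Let the matrices \(A_i\), \(i\in\P\), satisfy \eqref{e:data}. Choose \(\lambda,\eta>0\) with \(\rho e^{(\lambda+2\eta)m}\le1\), and put
\[
G=Me^{\lambda+2\eta},\qquad\kappa=(m-1)\log_mG+C(m,\eta).
\]
If
\[
\norm{E_{ij}^{1,1}}\le\eta^2G^{-7m}(2d)^{-\kappa}\qquad\text{for all }i,j\in\P,
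\]
then \eqref{e:swsys} is GUES over \(\mathcal S_1\) with overshoot \((2d)^\kappa\) and rate \(\lambda\).
\end{theorem}

\begin{proof}
The matrices \(\tilde A_i=e^{\lambda+2\eta}A_i\) satisfy \(\norm{\tilde A_i}\le G\) and \(\norm{\tilde A_i^m}\le1\), so all their powers have norm at most \(G^{m-1}\). Let \(B_i=e^{-\eta}\tilde A_i\) and \(\B=\{B_i^{m^r}:i\in\P,\ r\in\N_0\}\). This set is closed under \(m\)-th powers, and its elements have norm at most \(G\). By \eqref{e:leibniz}, for all \(p,q\in\N\),
\[
\norm{[B_i^p,B_j^q]}\le pq\,e^{-\eta(p+q)}G^{4(m-1)+2}\norm{E_{ij}^{1,1}}\le\eta^{-2}G^{4m}\norm{E_{ij}^{1,1}} .
\]
So \eqref{e:small} holds, and Proposition \ref{p:main} gives
\[
e^{(\lambda+\eta)t}\norm{A_{\sigma(t-1)}\cdots A_{\sigma(0)}}\le(2d)^\kappa e^{\eta t}.\qedhere
\]
\end{proof}

In particular, any commuting family that satisfies \eqref{e:data} has overshoot polynomial in \(d\). The constant \(C(m,\eta)\) has not been optimized and is large; for instance, \(C(2,1)\approx71\). When there are few subsystems, \cite[Proposition 1]{ABL} remains the better test.

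Under a minimum dwell time \(\delta\), the matrices themselves need not nearly commute. It is enough that their powers of order at least \(\delta\) do. We state this in terms of the usual decay estimate
\begin{equation}\label{e:envelope}
\norm{A_i^n}\le Ke^{-\mu n}\qquad\text{for all }i\in\P,\ n\in\N_0,
\end{equation}
where \(K\ge1\) and \(\mu>0\).

\begin{theorem}\label{t:dwell}
Let \eqref{e:envelope} hold and let \(\delta\in\N\). Choose \(0<\lambda<\mu\) and \(0<\eta\le(\mu-\lambda)\delta\), and put
\[
G=\max\{1,Ke^{\eta-(\mu-\lambda)\delta}\},\qquad\kappa=\log_2G+C(2,\eta).
\]
Suppose that
\begin{equation}\label{e:powers}
\norm{E_{ij}^{p,q}}\le\varepsilon\,e^{-\mu(p+q-2\delta)}\qquad\text{for all }i,j\in\P\text{ and }p,q\ge\delta,
\end{equation}
where \(\varepsilon\le e^{-2(\lambda\delta+\eta)}G^{-3}(2d)^{-\kappa}\). Then \eqref{e:swsys} is GUES over \(\Sd\) with overshoot \(K(2d)^\kappa\) and rate \(\lambda\).
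\end{theorem}

\begin{proof}
Let \(b=(\mu-\lambda)\delta-\eta\ge0\) and
\[
\B=\{\theta e^{\mu n}A_i^n:\ i\in\P,\ n\ge\delta,\ 0\le\theta\le e^{-b}\}.
\]
This set is closed under squaring. Its elements have norm at most \(Ke^{-b}\le G\), and their commutators have norm at most \(\varepsilon e^{2\mu\delta-2b}=\varepsilon e^{2(\lambda\delta+\eta)}\). Hence Proposition \ref{p:main} applies with \(m=2\).

Let \(\sigma\in\Sd\) and \(t\in\N\), and let \(L\) be the largest index with \(\tau_L\le t\). Since \(\tau_L\ge L\delta\),
\[
\norm{x(\tau_L)}\le(2d)^\kappa e^{(\eta+b)L-\mu\tau_L}\norm{x_0}\le(2d)^\kappa e^{-\lambda\tau_L}\norm{x_0}.
\]
Finally, \(\norm{x(t)}\le Ke^{-\lambda(t-\tau_L)}\norm{x(\tau_L)}\) by \eqref{e:envelope}.
\end{proof}

The exponent in Theorem \ref{t:arb} does not tend to zero as \(M\to1\). The next theorem covers that regime by a different argument, which uses the Euclidean structure.

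\begin{theorem}\label{t:near}
Let the matrices \(A_i\), \(i\in\P\), satisfy \eqref{e:data}, and put
\[
\chi=mM^{2(m-1)},\qquad\gamma=\frac{1-\rho^2}{4\chi},\qquad L=\bigl\lceil128\,\chi\gamma^{-2}\log d\bigr\rceil .
\]
If
\[
\norm{E_{ij}^{1,1}}\le\varepsilon:=\frac{\gamma}{4\sqrt\chi\,L^2M^{2L}}\qquad\text{for all }i,j\in\P,
\]
then every product of \(L\) subsystem matrices has norm less than \(1/2\). In particular, \eqref{e:swsys} is GUES over \(\mathcal S_1\).
\end{theorem}

\begin{proof}
Suppose that \(\norm{D_1\cdots D_Lv}\ge1/2\) for some subsystem matrices \(D_j\) and a unit vector \(v\). For \(S\subset[L]=\{1,\dots,L\}\), let \(D_S\) be the product of the \(D_j\), \(j\in S\), in their original order, and let \(v_S=D_Sv\).

\emph{A. Partial products.} Exchanging two adjacent factors in a product of at most \(L\) subsystem matrices changes it by at most \(\varepsilon M^L\). Thus \(\norm{D_{[L]\setminus S}v_S}\ge\frac12-L^2\varepsilon M^L\ge\frac14\), and so \(\norm{v_S}\ge M^{-L}/4\).

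Let \(P_j=\sum_{k=0}^{m-1}(D_j^k)^\top D_j^k\) and \(\norm x_j^2=x^\top P_jx\). Then \(I\preceq P_j\preceq\chi I\) and
\[
D_j^\top P_jD_j\preceq P_j-(1-\rho^2)I\preceq(1-4\gamma)P_j ,
\]
so that \(\norm{D_jx}_j\le(1-2\gamma)\norm x_j\). For \(j\notin S\) we also have
\[
\norm{v_{S\cup\{j\}}-D_jv_S}_j\le\sqrt\chi\,L\varepsilon M^L\le\gamma\norm{v_S}_j .
\]
Hence
\begin{equation}\label{e:drop}
\norm{v_{S\cup\{j\}}}_j\le e^{-\gamma}\norm{v_S}_j\qquad(j\notin S).
\end{equation}

\emph{B. Length and direction.} Put \(u_S=v_S/\norm{v_S}\) and \(Q_j=I-P_j/\chi\), so that \(0\preceq Q_j\preceq e^{-1/\chi}I\). Define
\[
f(S)=\log\norm{v_S}^2,\qquad
g_j(S)=-\log(1-u_S^\top Q_ju_S)=\sum_{k\ge1}\frac1k\,(u_S^{\otimes k})^\top Q_j^{\otimes k}u_S^{\otimes k}.
\]
Then \(f(S)-g_j(S)=\log(\norm{v_S}_j^2/\chi)\). With the notation \(\Delta_jf(S)=f(S\cup\{j\})-f(S\setminus\{j\})\), inequality \eqref{e:drop} becomes
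\begin{equation}\label{e:diff}
\Delta_jf\le-2\gamma+\Delta_jg_j .
\end{equation}

\emph{C. Averaging.} Let \(S\) contain each \(j\) independently with probability \(z\in(0,1)\), and let \(y_j\) be the indicator of \(j\in S\). Then
\[
z(1-z)\sum_j\EE\,\Delta_jg_j=\EE\sum_j(y_j-z)g_j(S)\le\sum_{k\ge1}\frac1k\,\EE\,\lambda_{\max}\Bigl(\sum_j(y_j-z)Q_j^{\otimes k}\Bigr).
\]
By Jensen's inequality, the last expectation does not decrease if \(y_j-z\) is replaced by \(y_j-y_j'\), where \(y'\) is an independent copy of \(y\). These differences are symmetric and have second moment \(2z(1-z)\). Conditioning on their absolute values and applying \eqref{e:tropp} in dimension \(d^k\) bounds that expectation by \(2e^{-k/\chi}\sqrt{kz(1-z)L\log d}\). Since \(\sum_{k\ge1}k^{-1/2}e^{-k/\chi}\le\sqrt{\pi\chi}\), we deduce from \eqref{e:diff} that
\[
\frac{\mathrm d}{\mathrm dz}\,\EE f(S)=\sum_j\EE\,\Delta_jf\le-2\gamma L+\frac{2\sqrt{\pi\chi L\log d}}{\sqrt{z(1-z)}} .
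\]
Integrating over \((0,1)\) and using \(4\pi^3<128\) gives
\[
-\log4\le f([L])-f(\emptyset)\le-2\gamma L+\sqrt{4\pi^3\chi L\log d}\le-\gamma L .
\]
This is impossible, because \(\gamma L\ge128\log2\).
\end{proof}

We now construct unstable families that limit each of the three theorems.

\begin{theorem}\label{t:lower}
Let \(\delta\in\N\). In each of the following cases, and for all sufficiently large \(n\), there is a family of at most \(n+1\) matrices with the stated properties that is not GUES over \(\Sd\). The constants \(c_0\) do not depend on \(n\).
\begin{enumerate}
\item[(a)] If \(g:=\rho^{\lfloor\delta/m\rfloor}M^{m-1}>1\): the dimension is \(m^n\), \eqref{e:data} holds, and \(\norm{E_{ij}^{1,1}}\le c_0g^{-n}\).
\item[(b)] If \(g:=Ke^{-\mu\delta}>1\): the dimension is \(2^n\), \eqref{e:envelope} holds, and \eqref{e:powers} holds with \(\varepsilon=c_0g^{-n}\).
\item[(c)] If \(\delta<m\): the dimension is \(m^n\), \(\norm{A_i}=1\), \(A_i^m=0\), and \(\norm{E_{ij}^{1,1}}\le\frac{2\pi}{(m-1)(n-1)}\).
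\end{enumerate}
In cases {\rm(a)} and {\rm(b)}, \(n\) of the matrices commute, and the overshoot of this subfamily over \(\Sd\) is at least \(g^n\).
\end{theorem}

\begin{proof}
For (a) and (b) we use an entrywise nonnegative matrix \(J\), an integer \(\tau\ge\delta\) with \(\norm{J^\tau}=g\), and a number \(\theta>0\), all specified below. For \(1\le i\le n\), let
\[
A_i=I^{\otimes(i-1)}\otimes J\otimes I^{\otimes(n-i)}.
\]
These matrices commute, and \(W=A_n^\tau\cdots A_1^\tau=(J^\tau)^{\otimes n}\) has norm \(g^n\). This proves the claim about the overshoot. As \(W\) is nonnegative, there are nonnegative unit vectors \(u,v\) with \(Wv=g^nu\). Add the subsystem
\[
A_0=\theta(I+\zeta vu^\top),\qquad\zeta=2\theta^{-\delta}g^{-n},
\]
with \(n\) so large that \(\zeta\le1\). Entrywise, \(A_0^\delta\ge\theta^\delta\zeta vu^\top\), and hence \(A_0^\delta Wv\ge2v\). So a periodic signal in \(\Sd\) produces an unbounded solution. Moreover, \(\norm{A_0}\le2\theta\) and \(\norm{A_0^p-\theta^pI}\le\theta^p((1+\zeta)^p-1)\le\zeta(2\theta)^p\), which gives
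\begin{equation}\label{e:feedback}
\norm{E_{0i}^{p,q}}\le2\zeta(2\theta)^p\norm{J^q}.
\end{equation}

For (a), define \(J\) on \(\R^m\) by \(Je_k=Me_{k+1}\) for \(k<m\) and \(Je_m=\rho M^{1-m}e_1\). Then \(\norm J=M\), \(\norm{J^{m-1}}=M^{m-1}\) and \(J^m=\rho I\). Take \(\tau=m\lfloor\delta/m\rfloor+m-1\) and \(2\theta=\rho\). For (b), take
\[
J=e^{-\mu}\begin{pmatrix}1&\sqrt{K^2-1}\\0&0\end{pmatrix},\qquad\tau=\delta,\qquad2\theta=e^{-\mu},
\]
and note that \(\norm{J^q}=Ke^{-\mu q}\) for \(q\ge1\). In both cases the commutator bound follows from \eqref{e:feedback}.

For (c), let \(Je_k=e_{k+1}\) for \(k<m\) and \(Je_m=0\). Let \(U\) rotate \(e_m\) towards \(e_1\) through the angle \(\phi=\pi/(2(m-1)(n-1))\) and fix the other basis vectors. For \(1\le i\le n\), put
\[
A_i=U^{\otimes(i-1)}\otimes J\otimes U^{\otimes(n-i)}.
\]
Then \(\norm{A_i}=1\), \(A_i^m=0\), and for \(i\ne j\),
\[
\norm{E_{ij}^{1,1}}=\norm{JU\otimes UJ-UJ\otimes JU}\le2\norm{[J,U]}\le4\phi .
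\]
The \(i\)-th tensor factor of \(A_n^{m-1}\cdots A_1^{m-1}\) is \(U^{(m-1)(n-i)}J^{m-1}U^{(m-1)(i-1)}\), and it fixes \(U^{-(m-1)(i-1)}e_1\). So this product has the eigenvalue \(1\), and the corresponding periodic signal lies in \(\Sd\).
\end{proof}

Together, these results answer Problem \ref{prob:main}.

\begin{corollary}\label{c:main}
There is a constant \(C\), depending only on \(m\) and \(\rho\), with the following properties.
\begin{enumerate}
\item[(i)] For all \(M\ge1\), \(\delta\ge1\) and \(d\ge2\), we have \(\varepsilon_\delta(d)\ge M^{-(m-1)\log_md}(dM)^{-C}\).
\item[(ii)] If \(M>1\) and \(\delta<m\), then all limit points of \(-\log\varepsilon_\delta(d)/\log d\) as \(d\to\infty\) lie between
\[
(m-1)\log_mM\qquad\text{and}\qquad\min\{(m-1)\log_mM+C,\ C\log M\}.
\]
For \(\delta\ge m\) the same holds with the lower end replaced by \(\log_m(\rho^{\lfloor\delta/m\rfloor}M^{m-1})\), provided that this number is positive.
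\item[(iii)] If \(M=1\) and \(\delta<m\), then \(C^{-1}(\log d)^{-2}\le\varepsilon_\delta(d)\le C(\log d)^{-1}\) for all large \(d\).
\end{enumerate}
\end{corollary}

\begin{proof}
Let \(\kappa_0=(m-1)\log_mM\). In Theorem \ref{t:arb}, take \(\lambda=\eta=\min\{1,\log(1/\rho)\}/(3m)\). Then \(G\le Me^{1/m}\), and \(\kappa-\kappa_0\) is bounded in terms of \(m\) and \(\rho\). Since \(2^{\kappa_0}\le M^{m-1}\) and \(d\ge2\), we obtain (i), and with it the upper bound \(\kappa_0+C\) in (ii).

After enlarging \(C\), this also gives the bound \(C\log M\) for \(M\ge2\). For \(M\le2\), the numbers \(\chi\) and \(1/\gamma\) in Theorem \ref{t:near} are bounded in terms of \(m\) and \(\rho\). That theorem then yields the bound \(C\log M\), as well as the lower bound in (iii).

The remaining bounds follow from Theorem \ref{t:lower}(a) and (c) with \(n=\lfloor\log_md\rfloor\), after bordering the matrices with zeros to reach dimension \(d\).
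\end{proof}

\begin{rem}
Theorems \ref{t:dwell} and \ref{t:lower}(b) measure what a dwell time is worth. Suppose that \(1\le\mu\delta<\log K\), and take \(\eta=\lambda\delta=1/2\) in Theorem \ref{t:dwell}. For large \(d\), the supremum of the values of \(\varepsilon\) for which \eqref{e:envelope} and \eqref{e:powers} imply GUES over \(\Sd\) is then \(d^{-\kappa_*}\), where
\[
\log_2(Ke^{-\mu\delta})-o(1)\le\kappa_*\le\log_2(Ke^{-\mu\delta})+88 .
\]
Up to this bounded error, each unit of dwell time lowers the exponent by \(\mu/\log2\). Once \(\mu\delta>\log K\), every completed dwell interval is a strict contraction, and no commutator condition is needed.
\end{rem}

\begin{rem}
Several ingredients of the proofs come from earlier work. Exchanging factors at the price of commutator terms is the technique of \cite{ABL}, and exchanging whole powers is that of \cite{Kundu}. The norms \(\norm\cdot_*\) are built as in \cite{RS}. The matrix \(H\) is of the kind used in the partial derivative method \cite{NW}, and bounding its rank through the trace is a standard device \cite{Alon}. A related phenomenon is known for functions on the Boolean cube supported on \(d\) points, which can be recovered from noisy samples at a cost polynomial in \(d\) \cite{DST}; see also \cite{LZ}. The proof of Theorem \ref{t:near} was suggested by Nayak's bound for quantum random access codes \cite{Nayak}, since \(P_j\) detects from \(v_S\) whether \(j\in S\). Chao, Reichardt, Sutherland and Vidick \cite{CRSV} show that \(n\) pairs of anticommuting reflections need dimension \(2^n\) when the commutators between different pairs are below a constant times \(1/n\). Our matrices are not assumed to be self-adjoint or to satisfy any algebraic relation.
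\end{rem}

We have compared our conditions with the case \(\delta=1\) of \cite[Theorem 1]{Kundu}, which is the result of \cite{ABL}. The reason is that for \(\delta>1\) that theorem does not hold as stated. The following example shows this. It also shows that in \eqref{e:powers} the pair \(p=q=\delta\) alone is not enough.

\begin{example}
Let \(N=3\), \(m=\delta=2\), and
\[
A_1=\frac12\begin{pmatrix}0&9\\1/9&0\end{pmatrix},\qquad A_2=A_1^\top,\qquad A_3=\frac12I .
\]
Each \(A_i^2\) equals \(I/4\), so \(E_{ij}^{2,2}=E_{ij}^{1,2}=E_{ij}^{2,1}=0\). For these values of \(N\), \(m\) and \(\delta\), the bound on \(E_{ij}^{1,1}\) enters the condition of \cite[Theorem 1]{Kundu} with coefficient zero, so that condition is met. However, \(A_1^3A_2^3=\frac1{64}\operatorname{diag}(81,1/81)\). Alternating between the first two subsystems every three steps therefore gives an unbounded solution.
\end{example}

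\section{Conclusion}\label{s:concln}

For subsystems with common bounds \eqref{e:data} or \eqref{e:envelope}, commutators that are polynomially small in the state dimension guarantee stability, whatever the number of subsystems. In the ranges covered by Theorem \ref{t:lower}(a) and (b), tensor products of logarithmically many small systems, with one extra subsystem added, show that the exponent is correct up to an additive constant.

We have not found the exact exponent. Our additive constant grows like \(\log(1/(1-\rho))\) as \(\rho\to1\), and we do not know whether it can be made independent of \(\rho\). For \(M=1\), a factor \(\log d\) separates our two bounds.

\end{document}
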